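\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Signal-to-Noise Thresholds for Orientation Determination of Cryo-EM Images from Common-Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual analysis of common-lines methods assumes that different pairs of images make independent detection errors. In reality all detections that involve an image use the same noise. We analyze the whole procedure, from noisy images to orientations, for a Gaussian random volume and $K$ images with $2n$ Fourier rays of real dimension $d\asymp n$. When lines are detected by maximal normalized cross correlation, the detection rate of order $K^{-1/2}$ predicted by the independent model suffices, up to a logarithm, until $K\approx n^3$. Beyond that point the prediction is false. There is a sharp floor $p_*=4\sqrt{\log n}/(n\sqrt d)$, below which the eigenvector method and the semidefinite relaxation, with or without a spectral norm constraint, fail however many images are added. For $K=n^\nu$ the critical signal-to-noise ratio is $(2-\sqrt{\min(\nu,3)})\sqrt{\log n/d}$. We then show that common-lines need not be detectable at all. If every pair of rays is given a polynomial score, polynomially many images suffice at signal-to-noise ratio $n^{-\gamma}$ for every $\gamma<1$. With unlimited images, the sharp threshold for methods that add up scores of pairs of rays is $(\log n)/d$.
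\end{abstract}

\begin{AM}
92E10, 94A08, 92C55, 90C22, 60B20
\end{AM}

\section{Introduction}

Single particle cryo-electron microscopy (cryo-EM) reconstructs a molecule from noisy projection images whose orientations are unknown. By the Fourier projection-slice theorem, the Fourier transforms of two clean images agree along a line. This observation underlies angular reconstitution \cite{VG,vH} and its successors. Such methods first estimate the common-line of each pair of images by maximizing a correlation. They then look for rotations that fit the estimated lines, using voting \cite{voting}, eigenvectors or semidefinite programming (SDP) \cite{SS}, least unsquared deviations (LUD) \cite{WSW,ZGLWY}, or algebraic constraints \cite{MDVK}.

The theory of these methods concerns the second step. Hadani and Singer \cite{HS} found the spectrum of the common-lines operator for clean data. Singer and Shkolnisky \cite{SS} considered a model in which each detected line is correct with probability $p$ and is otherwise uniformly random, independently over pairs. They found that for $K$ images a detection rate of order $K^{-1/2}$ is enough. Wang and Singer \cite{WS} proved exact recovery by LUD for synchronization under the analogous model. Such models suggest that any amount of noise can be overcome by collecting more images. However, the $K(K-1)/2$ detections are functions of only $K$ noisy images. Wang, Singer and Wen close their paper \cite{WSW} by naming this dependence as the obstacle to proving conditions for orientation determination. To our knowledge, no recovery threshold has been proved for lines that are actually detected from noisy images.

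In this paper we determine such thresholds for a Gaussian random volume. Let each image have $2n$ Fourier rays of real dimension $d\asymp n$. Almost every detection is wrong when the signal-to-noise ratio (SNR) is below $2\sqrt{\log n/d}$, and we work in this regime. Our first result is that the independent model gives the right threshold, up to a logarithm, until $K\approx n^3$, and the wrong one afterwards. The reuse of noise creates $d/2$ spurious eigenvalues that grow linearly with $K$. They overtake the informative eigenvalues at an explicit detection rate $p_*$. As a result, adding images lowers the critical SNR only to $(2-\sqrt3)\sqrt{\log n/d}$.

Our second result is that this limit belongs to the detection rule, and that the common-lines carry much more information. Replacing the maximization by a polynomial score of each pair of rays lowers the critical SNR to $(\log n)/d$, which is of the order of the square of the previous value. At such noise levels two images taken alone are asymptotically independent. We also prove that no additive score of pairs of rays does better in the limit of many images.

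The idea of keeping the scores of all pairs of rays is due to Bandeira, Chen, Lederman and Singer \cite{NUG}; see also \cite{SSWY}, and \cite{CL} for exactness results over finite groups. The special role of the linear part of a nonlinear kernel is familiar from random inner-product matrices \cite{CS,FM}. Our passage from an integral operator to its kernel matrix follows the decoupling arguments of \cite{MMM,KRM}, and we use the iterated Khintchine inequality of \cite{HP,BLNvH}. Methods based on moments or on the marginal likelihood \cite{Kam,FLSWX} avoid estimating orientations, and our negative results do not apply to them.

Section \ref{sec:model} describes the model, and Section \ref{sec:results} states the results. Section \ref{sec:tools} reduces the problem to the study of an integral operator. Sections \ref{sec:pair}--\ref{sec:hard} treat detected lines, and Section \ref{sec:soft} treats polynomial scores. Section \ref{sec:disc} discusses the scope of the results.

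\section{The image model and the detection of common-lines}
\label{sec:model}

Each image is given on a polar Fourier grid with $n_\theta=2n$ rays of $n_r$ complex samples. We regard a ray as a vector in $\R^d$, $d=2n_r$, so that complex conjugation is $J=\mathrm{diag}(I_{n_r},-I_{n_r})$. Throughout, $n\to\infty$, $d\asymp n$ and $K=K(n)\to\infty$.

The volume is discretized at the same angular resolution. Partition the upper hemisphere into $N\asymp n^2$ cells of equal area and geodesic diameter less than $\pi/n$, for example by cutting bands of latitude into sectors. Let $V_1,\dots,V_N$ be independent standard Gaussian vectors in $\R^d$. The ray of the volume in direction $u$ is $V(u)=V_c$ for $u$ in cell $c$, and $V(-u)=JV(u)$. The same unknown volume $V$ generates all images.

The rotations $R_1,\dots,R_K$ are independent and uniform in $SO(3)$. Let $U_i=U(R_i)$ be the $2\times3$ matrix whose rows are the first two columns of $R_i$. For each of the $2n$ vectors $e=\pm(\cos(\pi a/n),\sin(\pi a/n))^T$, $a=1,\dots,n$, we observe
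\begin{equation}\label{eq:model}
x_{i,e}=\sqrt\rho\,V(U_i^Te)+\sqrt{1-\rho}\,z_{i,e}.
\end{equation}
The noise vectors are standard Gaussian, and are independent apart from the relation $z_{i,-e}=Jz_{i,e}$. The SNR is $\rho/(1-\rho)$, which is asymptotic to $\rho$ in all our results.

As in \cite{WSW}, the detected common-line of images $i$ and $j$ is
\begin{equation}\label{eq:detect}
(\vec c_{ij},\vec c_{ji})=\arg\max_{e,e'}\frac{x_{i,e}\cdot x_{j,e'}}{|x_{i,e}|\,|x_{j,e'}|},
\end{equation}
which is almost surely unique up to a common sign. The common-line matrix $S$ is the symmetric $2K\times2K$ matrix with blocks $S_{ij}=\vec c_{ij}\vec c_{ji}^{\,T}$ and $S_{ii}=0$. A detection is \emph{correct} if $U_i^T\vec c_{ij}$ and $U_j^T\vec c_{ji}$, or their negatives, lie in the same cell. The \emph{detection rate} $p$ is the probability of this event.

For the analysis, let $e_a=e_a(R)$ be the one of the two vectors $\pm(\cos(\pi a/n),\sin(\pi a/n))^T$ for which $U(R)^Te_a$ lies in the upper hemisphere, and let $c_a$ be its cell. Each $c_a$ is uniform, and $c_1,\dots,c_n$ are distinct. Given $V$, an image is a function of $\omega=(R,z_1,\dots,z_n)$ and has rays $x_a=\sqrt\rho\,V_{c_a}+\sqrt{1-\rho}\,z_a$. We write $\Omega$ for the probability space of $\omega$. For a second image $\omega'$ we write $e'_b$, $c'_b$ and $y_b$. The \emph{scores} of two rays are
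\[
g^+(x,y)=\sqrt d\,\frac{x\cdot y}{|x||y|},\qquad g^-(x,y)=g^+(x,Jy).
\]
Set $\sigma_{ab}=\pm1$ if $g^\pm_{ab}=g^\pm(x_a,y_b)$ is the largest of the $2n^2$ scores of the two images, and $\sigma_{ab}=0$ otherwise. Then
\[
S_{ij}=s(\omega_i,\omega_j),\qquad s(\omega,\omega')=\sum_{a,b}\sigma_{ab}\,e_ae_b'^T .
\]

We call the entry $(a,b)$ \emph{shared} if $c_a=c'_b$. Each row $a$ and each column $b$ has at most one shared entry. If the two image planes meet at angle $\vartheta$, the number $m$ of shared entries is at most $\min(n,C/\sin\vartheta)$. Hence
\begin{equation}\label{eq:m}
\E m=n^2/N,\qquad \Prob(m>t\mid R)\le Ct^{-2},\qquad \E m^2=O(\log n).
\end{equation}

The notation $\tO$ hides powers of $\log n$, and a subscript $P$ means that a bound holds in probability. A quantity is \emph{negligible} if it is $O(n^{-r})$ for every $r$.

\section{The estimators and their thresholds}
\label{sec:results}

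Stack the $U_i$ into a $2K\times3$ matrix $U$. The true Gram matrix is $G^*=UU^T$, and $Q$ denotes the projection onto its range. Note that $\|G^*-\frac{2K}3Q\|=o_P(K)$. We consider two estimators $\hat G$.

The \emph{eigenvector method} \cite{SS} returns $\hat G=\frac{2K}3\hat Q$, where $\hat Q$ is the projection onto the top three eigenvectors of $S$. The \emph{SDP} returns any solution of
\begin{equation}\label{eq:sdp}
\max_{G\succcurlyeq0}\ \langle S,G\rangle\quad\text{s.t. }G_{ii}=I_2\ \ (i=1,\dots,K),\quad\|G\|\le\alpha K ,
\end{equation}
where $\alpha\ge2/3$ is fixed. The spectral norm constraint is that of \cite{WSW}. For $\alpha\ge1$ it is redundant, and (\ref{eq:sdp}) is the program of \cite{SS}.

An estimator \emph{succeeds} if $\|\hat G-G^*\|_F=o_P(K)$. In that case, by the Davis--Kahan theorem, the polar factors of the $2\times3$ blocks of the top three eigenvectors of $\hat G$ estimate the rotations with vanishing mean squared error, up to a global rotation and handedness.

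\subsection{Detected common-lines}
Put
\begin{equation}\label{eq:ass}
p_*=\frac{4\sqrt{\log n}}{n\sqrt d},\qquad \mu=\rho\sqrt d,\qquad\text{and assume}\quad\limsup\frac{\mu}{\sqrt{\log n}}<2 .
\end{equation}

\begin{theorem}\label{thm:hard}
Assume (\ref{eq:ass}), and let the lines be detected by (\ref{eq:detect}).
\begin{enumerate}
\item[(a)] If $p\sqrt{K/\log K}\to\infty$ and $\liminf p/p_*>1$, both estimators succeed.
\item[(b)] If $p_*\sqrt{K/\log K}\to\infty$ and $\limsup p/p_*<1$, both estimators satisfy $\langle\hat G,G^*\rangle=o_P(K^2)$.
\item[(c)] If $(p+p_*)\sqrt K\to0$, the eigenvector method does not succeed.
\end{enumerate}
Moreover, if $\rho=\tau\sqrt{\log n/d}$ with $\tau\in(0,2)$ fixed, then $p=n^{-(2-\tau)^2/2+o(1)}$.
\end{theorem}

Comparing exponents gives the threshold in terms of the SNR.

\begin{corollary}\label{cor:snr}
Let $K=n^{\nu+o(1)}$ and $\rho=\tau\sqrt{\log n/d}$, with $\nu>0$ and $\tau\in(0,2)$ fixed. Both estimators succeed if
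\[
\tau>2-\sqrt{\min(\nu,3)} .
\]
Under the reverse strict inequality, the eigenvector method does not succeed if $\nu<3$, and neither estimator succeeds if $\nu>3$.
\end{corollary}

\subsection{Polynomial scores}
For odd $k$, let
\begin{equation}\label{eq:soft}
\psi_k(x,y)=\sum_{\substack{A\subset\{1,\dots,d\}\\|A|=k}}\ \prod_{j\in A}x(j)y(j),\qquad
S^{(k)}_{ij}=\frac14\sum_{e,e'}\psi_k(x_{i,e},x_{j,e'})\,ee'^T ,
\end{equation}
where $x(j)$ is the $j$th coordinate of $x$, and let $S^{(k)}_{ii}=0$. The score $\psi_k$ is the coefficient of $t^k$ in $\prod_j(1+t\,x(j)y(j))$, so it costs $O(dk)$ operations.

\begin{theorem}\label{thm:soft}
Let $\rho\le d^{-1/2}$, let $k$ be odd with $3\le k\le\log n$, and put $D=\frac12\binom dk$. Suppose that for some fixed $\delta\in(0,1/2)$,
\[
\frac{\rho^kD}{n}\to\infty\qquad\text{and}\qquad K^{1/2-\delta}\ge\Big(\frac8\delta\Big)^k\frac{n}{\rho^k\sqrt D}.
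\]
Then both estimators succeed when applied to $S^{(k)}$. This includes the following cases:
\begin{enumerate}
\item[(a)] $\rho=n^{-\gamma}$ with $\gamma\in(1/2,1)$ fixed, $k>1/(1-\gamma)$ fixed, and $K\ge n^\nu$ with $\nu>2+k(2\gamma-1)$ fixed;
\item[(b)] $\liminf\rho d/\log n>1$, $k$ the largest odd integer not exceeding $\log n$, and $K\ge\exp(C\log^2n)$ for a suitable constant $C$.
\end{enumerate}
\end{theorem}

Given the rotations, the Kullback--Leibler divergence of two images from pure noise is $-\frac{md}{2}\log(1-\rho^2)$. Its mean tends to zero when $\rho\sqrt d\to0$. So in case (a) no procedure can locate the common-line of two images from those two images.

For any score $\psi$ in place of $\psi_k$, the matrix (\ref{eq:soft}) divided by $K$ discretizes an integral operator on $L^2(\Omega;\R^2)$. Every eigenfunction of that operator with nonzero eigenvalue has the form $f_\zeta(\omega)=\sum_e\zeta(x_e)\,e$ for some $\zeta:\R^d\to\R$. The next theorem therefore shows that the constant in case (b) is optimal, even for scores that depend on the volume.

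\begin{theorem}\label{thm:lower}
If $\limsup\rho d/\log n<1$, then
\[
\sup_{\zeta}\ \sup_{|w|=1}\ \frac{|\langle f_\zeta,\,U(R)w\rangle|}{\|f_\zeta\|}=o_P(1).
\]
The inner product and the norm are those of $L^2(\Omega;\R^2)$ at fixed $V$, and $\zeta$ ranges over all functions with $0<\|f_\zeta\|<\infty$.
\end{theorem}

\section{Kernel matrices and the clean common-lines operator}
\label{sec:tools}

For a kernel $h(\omega,\omega')$, let $\|h\|_{\op}$ be the norm of its integral operator at fixed $V$. Let $[h]$ be the block matrix $(h(\omega_i,\omega_j))_{i\ne j}$ with zero diagonal blocks.

\subsection{Sampling an integral operator}

We use the following form of the matrix Chernoff bound. If $Y_i\succcurlyeq0$ are independent trace class operators with $\|Y_i\|\le\beta$, and $M=\sum\E Y_i$, then
\begin{equation}\label{eq:chernoff}
\E\Big\|\sum Y_i\Big\|\le2\|M\|+\beta\log(1+2\tr M/\beta).
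\end{equation}
In finite dimensions, start from $\E\tr e^{\sum Y_i/\beta}\le\tr e^{(e-1)M/\beta}$ \cite[Chapter 5]{Tropp}, subtract $\tr I$, and use $e^t-1\le te^t$ and Jensen's inequality. The general case follows by approximation.

\begin{lemma}\label{lem:sample}
(a) Let $\omega_1,\dots,\omega_K$ be i.i.d.\ in any space. Let the values of $h$ be operators on a Hilbert space, with norm at most $\beta$ and Hilbert--Schmidt norm at most $\beta'$, where $\beta'\ge\beta$. Then
\[
\E\|[h]\|/K\le C\|h\|_{\op}+C\beta\sqrt{\log(2K\beta'/\beta)/K}.
\]
(b) Let $h$ be a $2\times2$ kernel on $\Omega$, which may depend on $V$. Suppose that $\|h\|_F\le\beta_0+Y$, where $Y\ge0$ and $\E Y^r\le\beta_1^r$ for some $r\ge2$, the expectation including $V$. Then
\[
\|[h]\|/K=O_P\Big(\|h\|_{\op}+(\beta_0+K^{3/r}\beta_1)\sqrt{\log K/K}\Big).
\]
\end{lemma}

\begin{proof}
(a) The matrix $[h]$ is four times the average of its submatrices with rows in a uniformly random set and columns in the complement. So we may assume that the row and column samples are independent.

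Let $X_jv=h(\cdot,\omega_j)v$, an operator with values in $L^2$, and let $X$ be the row of the $X_j$. Condition on the column samples, and apply (\ref{eq:chernoff}) to $Y_i=\mathrm{row}_i^*\,\mathrm{row}_i$. The mean of $Y_i$ is $X^*X$, so the expected squared norm of the submatrix is at most
\[
2K\|X\|^2+K\beta^2\log(1+2K\beta'^2/\beta^2).
\]
Next, $\|X\|^2=\|\sum X_jX_j^*\|$ and $\|\E X_jX_j^*\|=\|h\|_{\op}^2$. A second use of (\ref{eq:chernoff}) gives $\E\|X\|^2\le2K\|h\|_{\op}^2+\beta^2\log(1+2K\beta'^2/\beta^2)$.

(b) For $\beta=2\beta_0+2K^{3/r}\beta_1$ we have $\E\|h\|_F^2\one\{\|h\|_F>\beta\}\le\beta^2K^{-3}$. Truncation at $\beta$ therefore leaves $[h]$ unchanged with probability tending to one, and changes $\|h\|_{\op}$ by $o_P(\beta/K)$. Now apply (a) at fixed $V$.
\end{proof}

\subsection{The clean operator}

The shared entries define the kernel
\[
H(R,R')=\sum_{(a,b)\text{ shared}}e_ae_b'^T .
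\]
It counts nearly parallel planes with multiplicity, so it differs from the kernel in \cite{SS,HS}. With probability measures on $S^2$ and $SO(3)$, define
\[
\cA:L^2(S^2)\to L^2(SO(3);\R^2),\qquad(\cA\varphi)(R)=\frac1{2n}\sum_e\varphi(U(R)^Te)\,e .
\]
Let $\Pi$ be the projection that averages over each cell and over each antipodal cell. Since $\cA\one_{\pm c}=\pm\frac1{2n}\sum_a\one\{c_a=c\}e_a$, we have $H=(n^2/N)\,\cA\Pi\cA^*$.

By the Funk--Hecke formula, $\cA^*\cA$ acts on spherical harmonics of degree $l$ by the scalar
\[
b_l=\frac1{2n}\sum_{j=1}^{2n}\cos(\pi j/n)\,P_l(\cos(\pi j/n)).
\]
We use two facts about Legendre polynomials \cite{Szego}:
\[
P_l(\cos\vartheta)=\sum_{j=0}^l\alpha_j\alpha_{l-j}\cos((l-2j)\vartheta),\qquad|P_l(\cos\vartheta)|\le\sqrt{\frac{2}{\pi l|\sin\vartheta|}},
\]
where $\alpha_j=4^{-j}\binom{2j}j$ is decreasing. For $l<n$, the sums defining $b_l$ and the action of $\cA$ on degree $l$ are exact quadratures, so they do not depend on $n$. For such $l$ we get $b_l=0$ if $l$ is even and $b_l=\alpha_{(l-1)/2}\alpha_{(l+1)/2}$ if $l$ is odd. Thus $b_1=1/2$ and all other values are at most $3/16$. For every $l\ge1$, the second fact gives $b_l\le Cl^{-1/2}+1/n$. Finally, $\cA$ maps the linear function $u\mapsto w\cdot u$ to $U(R)w/2$.

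Let $\Pi_L$ project onto degrees at most $L$, and let $H_L$ be the kernel of $\cA\Pi_L\cA^*$. For fixed $L$ we have $\|(I-\Pi)\Pi_L\|\to0$. Also, $H_L$ is then a fixed bounded kernel of finite rank, so the law of large numbers applies to the inner products of its sampled eigenfunctions. From now on we let $L\to\infty$ sufficiently slowly. Then
\begin{equation}\label{eq:clean}
\Big\|\frac N{n^2}H-H_L\Big\|_{\op}\to0,\qquad\Big\|\frac{[H_L]}K-\frac12Q-B\Big\|=o_P(1),
\end{equation}
where $0\preccurlyeq B\preccurlyeq\frac3{16}I$ and $BQ=0$. The matrix $Q+B$ depends only on the rotations and has rank at most $(L+1)^2$.

\subsection{From a spectral gap to the orientations}

\begin{lemma}\label{lem:gap}
Suppose that a positive multiple of the input matrix equals $Q+B'+E$, where $B'Q=0$, $0\preccurlyeq B'\preccurlyeq(1-\delta)I$ for a fixed $\delta>0$, and $\|E\|=o_P(1)$. Then both estimators succeed.
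\end{lemma}

\begin{proof}
For the eigenvector method this is the Davis--Kahan theorem. For the SDP, all feasible matrices have trace $2K$, and $(1-t)G^*+tI$ is feasible for some $t=o_P(1)$. Comparing objective values gives
\[
2K-\delta\langle I-Q,\hat G\rangle\ge2K-o_P(K).
\]
Since $\hat G\succcurlyeq0$, it follows that $\hat G$ is within $o_P(K)$ in nuclear norm of $Q\hat GQ=UXU^T$, where $X$ is a symmetric $3\times3$ matrix. The constraints $\hat G_{ii}=I_2$ then give $K^{-1}\sum_i\|U_i(X-I)U_i^T\|=o_P(1)$. The map $Y\mapsto\E\|U_1YU_1^T\|$ is a norm on symmetric $3\times3$ matrices, and its empirical version converges uniformly on the unit sphere. Hence $X\to I$ in probability.
\end{proof}

\section{The competition among the scores of two images}
\label{sec:pair}

In Sections \ref{sec:pair}--\ref{sec:hard} we assume (\ref{eq:ass}). Call $V$ \emph{good} if, for all $c\ne c'$, the numbers $|V_c|^2-d$, $V_c\cdot JV_c$, $V_c\cdot V_{c'}$ and $V_c\cdot JV_{c'}$ are at most $\sqrt d\log n$ in absolute value. This fails with negligible probability. In this section a good $V$ and the rotations $R,R'$ are fixed, unless $\E_V$ appears. All bounds are uniform in them.

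Let $\xi$ be a standard normal variable and $\Psi(t)=\Prob(\xi>t)$. For a score $g$, put $\mu(g)=\mu$ if $g$ is the score $g^+$ of two rays in the same cell, and $\mu(g)=0$ otherwise.

\begin{lemma}\label{lem:ray}
Let $x,x',y$ be rays in given cells with independent noises. Let $g,g'$ be two different scores among $g^\pm(x,y)$, $g^\pm(x',y)$. Outside a negligible set of $(x,x')$, for all intervals $I,I'$ and up to a negligible additive error,
\[
\Prob(g\in I,\,g'\in I'\mid x,x')=\big(1+\tO(n^{-1/4})\big)\,\Prob(\mu(g)+\xi\in I)\,\Prob(\mu(g')+\xi\in I').
\]
\end{lemma}

\begin{proof}
Write $g=\sqrt d\,w\cdot y/|y|$ and $g'=\sqrt d\,w'\cdot y/|y|$, where the unit vectors $w,w'$ are determined by $x,x'$. Let $c$ be the cell of $y$. Since $V$ is good and $\rho=\tO(n^{-1/2})$, outside a negligible set we have
\[
w\cdot w'=\tO(n^{-1/2}),\qquad\sqrt\rho\,w\cdot V_c=\mu(g)+\tO(n^{-1/4}),
\]
and likewise for $w'$. The components $y_\parallel$ and $y_\perp$ of $y$ along and orthogonal to the span of $w,w'$ are independent. Outside a negligible event, $|y_\parallel|\le\log n$ and $|y_\perp|=\sqrt d\,(1+\tO(n^{-1/2}))$. Given such a $y_\perp$, the map $y_\parallel\mapsto(g,g')$ is injective. On the disc of radius $\log n$ it is within $\tO(n^{-1/2})$ of a linear isometry in the $C^1$ norm. The vector $y_\parallel$ is Gaussian with covariance $(1-\rho)I_2$, so the claim follows by changing variables in its density.
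\end{proof}

Let $M_{ab}$ be the largest score outside row $a$ and column $b$. Let $F$ be its distribution function when $\rho=0$, and let $g_0$ be a score of two independent standard Gaussian rays. Define
\[
\Psi(t_0)=\frac{\log^2n}{n^2},\qquad q_0=\Psi(t_0-\mu),\qquad q=\E F(\mu+\xi),\qquad\lambda=\E\,g_0F(g_0).
\]
Thus $t_0=(2+o(1))\sqrt{\log n}$. Put $\bar q=q+1/n$.

\begin{lemma}\label{lem:max}
\begin{enumerate}
\item[(a)] The event $M_{ab}<t_0$ has negligible probability.
\item[(b)] $q_0/(12\log^2n)\le q\le2q_0$. In particular, $n^{-2}/12\le q\le n^{-\delta}$ for a fixed $\delta>0$.
\item[(c)] We have $\one\{\sigma_{ab}=\pm1\}=\one\{g^\pm_{ab}>M_{ab}\}$ outside a negligible event and an event $\mathcal E_{ab}$. Conditionally on either image, and outside a negligible set of that image, $\mathcal E_{ab}$ has probability $\tO(q\bar q)$ if $(a,b)$ is shared and $\tO(n^{-2}\bar q)$ otherwise.
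\item[(d)] $\E F(g_0)=(1+o(1))/(2n^2)$ and $\lambda=(1+o(1))\sqrt{\log n}/n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given the first image, the columns are independent. Apply Lemma \ref{lem:ray} and Bonferroni's inequality to the scores with $\mu(g)=0$. Each column has a score above $t_0$ outside row $a$ with probability at least $(\log^2n)/n$, and $(1-(\log^2n)/n)^{n-1}$ is negligible.

(b) The upper bound follows from (a) with $\rho=0$. Define $t_1$ by $\Psi(t_1)=1/(4n^2)$. A union bound gives $F(t_1)\ge1/3$. Since $\Psi$ is log-concave, $\Psi(t_1-\mu)/\Psi(t_0-\mu)\ge\Psi(t_1)/\Psi(t_0)$, and the lower bound follows.

(c) Let $\mathcal E_{ab}$ be the event that one of $g^\pm_{ab}$ and another score in row $a$ or column $b$ are both at least $t_0$. The identity holds outside $\mathcal E_{ab}\cup\{M_{ab}<t_0\}$. There are at most $4n$ choices of the other score, and at most two have $\mu(g)\ne0$. Given one image, the two scores are either independent or covered by Lemma \ref{lem:ray}. A union bound and (b) finish the proof.

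(d) Take $\rho=0$. By symmetry $\Prob(\sigma_{ab}=1)=1/(2n^2)$, so (c) gives $\E F(g_0)=1/(2n^2)+\tO(n^{-3})$. In both expectations, the ranges $g_0<t_0$ and $g_0>\log n$ contribute negligibly. The range $t_0+1<g_0\le\log n$ contributes $\tO(n^{-2}e^{-t_0})=o(n^{-2})$. Hence $\lambda=(1+o(1))\,t_0/(2n^2)$.
\end{proof}

For a function $h$ of two images, let $\|h\|_z$ be the norm of the integral operator from $L^2(z')$ to $L^2(z)$ with kernel $h$, at fixed $V,R,R'$. A number stands for a constant kernel. By Schur's test, a bounded kernel whose absolute row and column integrals are at most $\beta$ outside negligible sets has norm at most $\beta$ plus a negligible term. Put
\[
\kappa(x,y)=F(g^+(x,y))-F(g^-(x,y)),\qquad\kappa_{ab}=\kappa(x_a,y_b).
\]
The next lemma replaces $\sigma_{ab}$, which depends on all the rays, by a function of two rays.

\begin{lemma}\label{lem:pair}
There are $\eta_{ab}=\eta_{ab}(V,R,R')\in[0,1]$ with
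\begin{equation}\label{eq:eta}
\big(\E_V\,\eta_{ab}^2\one\{V\text{ good}\}\big)^{1/2}=\tO(n^{-1/2}+m\bar q)
\end{equation}
such that the following holds. If $(a,b)$ is not shared, then
\begin{equation}\label{eq:un}
\|\kappa_{ab}\|_z=\tO(n^{-17/8}),\qquad\|\sigma_{ab}-\kappa_{ab}\|_z=\tO(n^{-17/8}\eta_{ab}+n^{-2}\bar q).
\end{equation}
If $(a,b)$ is shared, then
\begin{equation}\label{eq:sh}
\|\sigma_{ab}-q\|_z=\tO\big(q(n^{-1/8}+q+\eta_{ab})+n^{-2}\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a tensor product form.} Divide $[t_0,\log n]$ into equal intervals $I$ of length about $n^{-10}$, with left endpoints $t_I$. Let $X_I^\pm=\one\{g_{ab}^\pm\in I\}$ and $\Gamma_I=\one\{M_{ab}<t_I\}$. These kernels depend on disjoint sets of noise variables, so their product is a tensor product of operators. The probability that $g^\pm_{ab}$ and $M_{ab}$ fall in the same interval is $O(n^{-10})$. Therefore
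\begin{equation}\label{eq:tensor}
\sigma_{ab}\approx\sum_I(X_I^+-X_I^-)\otimes\Gamma_I,\qquad\kappa_{ab}\approx\sum_I(X_I^+-X_I^-)\otimes F(t_I).
\end{equation}
The errors have Hilbert--Schmidt norm $O(n^{-5})$, except for a bounded kernel supported on $\mathcal E_{ab}$ in the first formula. By Lemma \ref{lem:max}(c) and Schur's test, that kernel has norm $\tO(q\bar q)$ for a shared entry and $\tO(n^{-2}\bar q)$ otherwise.

\emph{Step 2: the first factor.} Let $\pi_I^\pm=\Prob(\mu(g_{ab}^\pm)+\xi\in I)$. By Lemma \ref{lem:ray}, the kernel of $(X_I^\pm-\pi_I^\pm)(X_I^\pm-\pi_I^\pm)^*$ is $\tO(n^{-1/4})(\pi_I^\pm)^2$, up to negligible terms and sets. Thus, up to a negligible term,
\begin{equation}\label{eq:X}
\|X_I^\pm-\pi_I^\pm\|_z=\tO(n^{-1/8})\,\pi_I^\pm .
\end{equation}

\emph{Step 3: the second factor.} Write $\Gamma=\Gamma_I$, and let $\Gamma^{(a')}$ be the same indicator with row $a'$ deleted. The two differ only if row $a'$ has a score of at least $t_0$. By Schur's test, $\|\Gamma-\Gamma^{(a')}\|_z$ is $\tO(\bar q)$ if the row has a shared entry and $\tO(1/n)$ otherwise. Since $\Gamma^{(a')}$ does not depend on $z_{a'}$, the Efron--Stein inequality gives, for a unit vector $f\in L^2(z')$,
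\[
\mathrm{Var}_z(\Gamma f)\le\sum_{a'}\|(\Gamma-\Gamma^{(a')})f\|^2=\tO(1/n+mq^2).
\]
The same holds for $\Gamma^*$. So the mean $\bar\Gamma=\E_{z,z'}\Gamma$ satisfies $\|\Gamma-\bar\Gamma\|_z^2=\tO(1/n+mq^2)$.

Now apply Efron--Stein to $\bar\Gamma$ as a function of the $V_c$, deleting the row and the column that lie in cell $c$. At most $2n$ cells matter, and the same bounds give $\mathrm{Var}_V\bar\Gamma=\tO(1/n+mq^2)$.

Finally, deleting all rows with a shared entry changes $\E_V\bar\Gamma$ by $\tO(m\bar q)$. After averaging over $V$, the remaining rays are independent standard Gaussians. Restoring the deleted rows as independent rays changes the probability by $\tO(m/n)$ and turns it into $F(t_I)$. It follows that
\[
\eta_{ab}=\sum_I\pi_I^+\|\Gamma_I-F(t_I)\|_z\Big/\sum_I\pi_I^+
\]
satisfies (\ref{eq:eta}).

\emph{Step 4: conclusion.} If $(a,b)$ is not shared, then $\pi_I^+=\pi_I^-$ and $\sum_I\pi_I^+=\tO(n^{-2})$. By (\ref{eq:X}), $\sum_I\|X_I^+-X_I^-\|_z=\tO(n^{-17/8})$, and (\ref{eq:un}) follows from (\ref{eq:tensor}). If $(a,b)$ is shared, the terms with $X_I^-$ contribute $\tO(n^{-2})$. Also $\sum_I\pi_I^+=\tO(q)$ and $\sum_I\pi_I^+F(t_I)=q+O(n^{-10})$. This gives (\ref{eq:sh}).
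\end{proof}

\section{The integral operator of the detected common-lines}
\label{sec:operator}

The linear part of $\kappa$ is represented by
\[
\ell_0(x,y)=\frac{\lambda}{\sqrt d}\,x\cdot(I-J)y,\qquad\ell_{ab}=\ell_0(x_a,y_b).
\]
Summing over all entries gives
\begin{equation}\label{eq:ell}
\ell(\omega,\omega')=\sum_{a,b}\ell_{ab}\,e_ae_b'^T=\frac{2\lambda}{\sqrt d}Z(\omega)Z(\omega')^T,\qquad Z(\omega)=\sum_ae_a(\mathrm{Im}\,x_a)^T .
\end{equation}
The $2\times n_r$ matrix $Z(\omega)$ is the first angular harmonic of the image. It consists mostly of noise. We show that $\ell$ is the only part of the false detections that matters.

\begin{proposition}\label{prop:op}
We have $p=(1+o(1))\,qn^2/N+\tO(n^{-2})$, and
\[
\|s-pH_L-\ell\|_{\op}=o_P(p+p_*).
\]
\end{proposition}

Write $s=qH+\ell+s_1+s_2$, where
\[
s_1=\sum_{\text{shared}}(\sigma_{ab}-q-\ell_{ab})\,e_ae_b'^T,\qquad s_2=\sum_{\text{not shared}}(\sigma_{ab}-\ell_{ab})\,e_ae_b'^T .
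\]
By (\ref{eq:clean}), it suffices to prove the formula for $p$ and to show that $\|s_1\|_{\op}$ and $\|s_2\|_{\op}$ are $o_P(q+p_*)$.

We use two observations. First, $\|h\|_{\op}$ is at most the operator norm of the scalar kernel $(R,R')\mapsto\|h\|_z$, and hence at most $(\E_{R,R'}\|h\|_z^2)^{1/2}$. Second, splitting $x_a$ and $y_b$ into signal and noise shows that, for good $V$,
\begin{equation}\label{eq:ellz}
\|\ell_{ab}\|_z=\tO(n^{-2})\ \text{ if $(a,b)$ is shared},\qquad\|\ell_{ab}\|_z=\tO(n^{-9/4})\ \text{ otherwise}.
\end{equation}
Indeed, $\lambda/\sqrt d=\tO(n^{-5/2})$. The noise--noise term has norm $O(1)$, and the mixed terms have norm $O(\sqrt{\rho d})=\tO(n^{1/4})$. The signal--signal term is $\tO(n^{1/2})$ for a shared entry and $\tO(1)$ otherwise.

\subsection{The shared entries}
Let $m_0=\bar q^{\,-1/2}$. By (\ref{eq:m}), (\ref{eq:eta}), (\ref{eq:sh}) and (\ref{eq:ellz}), the root mean square of $\|s_1\|_z\one\{m\le m_0\}$ over $R,R'$ and good $V$ is
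\[
\tO\big(q(n^{-1/8}+\bar q^{\,1/2})+n^{-2}\big).
\]
For $m>m_0$ we use $\|s_1\|_z=\tO(mq)$. Since $\E[m\one\{m>m_0\}\mid R]=O(1/m_0)$, Schur's test bounds this part by $\tO(q\bar q^{\,1/2})$. As $\bar q$ is polynomially small, $\|s_1\|_{\op}=o_P(q+p_*)$.

The same estimates give $\E\sum_{\text{shared}}(\sigma_{ab}-q)=o(q)+\tO(n^{-2})$. A shared entry has $\sigma_{ab}=-1$ with probability $\tO(n^{-2})$, so $\E\sum_{\text{shared}}\sigma_{ab}=p+\tO(n^{-2})$. This proves the formula for $p$.

\subsection{One unshared entry}

\begin{lemma}\label{lem:entry}
The kernel $W_{ab}=\one\{c_a\ne c'_b\}(\sigma_{ab}-\ell_{ab})$ satisfies
\[
\big(\E_V\|W_{ab}\|_{\op}^2\one\{V\text{ good}\}\big)^{1/2}=\tO(n^{-21/8}+n^{-2}q).
\]
\end{lemma}

\begin{proof}
By (\ref{eq:m}), (\ref{eq:eta}) and (\ref{eq:un}), replacing $\sigma_{ab}$ by $\kappa_{ab}$ costs at most the stated amount. We show that what remains is $\tO(n^{-3})$.

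First consider $\kappa-\ell_0$ as an operator on $L^2$ of the standard Gaussian measure on $\R^d$. The kernel $F(g^+)$ is zonal. Its eigenvalue on spherical harmonics of degree $j$ is $f_j=\E F(g_0)P_{j,d}(g_0/\sqrt d)$, where $P_{j,d}$ is the Gegenbauer polynomial with $P_{j,d}(1)=1$. For $j\ge4$ the multiplicity is at least of order $d^4$, while $\E F(g_0)^2=O(n^{-2})$. Hence $f_j=O(n^{-3})$. The polynomials
\[
P_{2,d}(t)=\frac{dt^2-1}{d-1},\qquad P_{3,d}(t)=\frac{(d+2)t^3-3t}{d-1}
\]
are $\tO(1/n)$ for $|t|\le(\log n)/\sqrt d$, so $f_2$ and $f_3$ are $\tO(n^{-3})$.

The part of degree one is $\lambda g^+$. The coordinates of $x$ are orthonormal, as are those of $\sqrt d\,x/|x|$. Their differences are orthogonal and have norm $O(d^{-1/2})$. Thus $\lambda g^+$ differs from $\lambda\,x\cdot y/\sqrt d$ by $O(\lambda/d)$ in operator norm. Subtracting the same kernels with $y$ replaced by $Jy$ removes the part of degree zero. We conclude that $\kappa-\ell_0$ has norm $\tO(n^{-3})$.

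Now let $h(V_c,V_{c'})$ be the operator on the noise of one ray with kernel
\[
(\kappa-\ell_0)\big(\sqrt\rho\,V_c+\sqrt{1-\rho}\,z,\ \sqrt\rho\,V_{c'}+\sqrt{1-\rho}\,z'\big).
\]
Set it to zero if the pair $V_c,V_{c'}$ violates the conditions for goodness. For good $V$, the kernel $\one\{c_a\ne c'_b\}(\kappa_{ab}-\ell_{ab})$ has operator norm $\|[h]\|/N$, where $[h]$ is built on the independent samples $V_1,\dots,V_N$. We have just shown that $\|h\|_{\op}=\tO(n^{-3})$, since the truncation has a negligible effect.

The bounds on $\kappa_{ab}$ and $\ell_{ab}$ in (\ref{eq:un}) and (\ref{eq:ellz}) involve only the two cells concerned. So the values of $h$ have norm $\tO(n^{-2})$, and they have Hilbert--Schmidt norm $O(1)$. Lemma \ref{lem:sample}(a), whose proof bounds the second moment, gives the bound $\tO(n^{-3}+n^{-2}/\sqrt N)=\tO(n^{-3})$.
\end{proof}

\subsection{Cancellation among the unshared entries}
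Adding the bounds of Lemma \ref{lem:entry} over the $n^2$ entries would not be enough. We gain a factor $n$ from a symmetry of the volume.

Write the operator of $s_2$ as $\sum_{c\ne c'}T_{cc'}$, where $T_{cc'}$ collects the terms with $c_a=c$ and $c'_b=c'$. Given signs $\varepsilon\in\{\pm1\}^N$, conjugate $V_c$ whenever $\varepsilon_c=-1$. This preserves the law of $V$. Conjugating the noise of the rays in the same cells preserves the measure on $\Omega$. Together these operations exchange $g^+_{ab}$ and $g^-_{ab}$ exactly when $\varepsilon_{c_a}\varepsilon_{c'_b}=-1$, so they multiply both $\sigma_{ab}$ and $\ell_{ab}$ by $\varepsilon_{c_a}\varepsilon_{c'_b}$. Hence $\|s_2\|_{\op}$ has the same law as
\[
\Big\|\sum_{c\ne c'}\varepsilon_c\varepsilon_{c'}T_{cc'}\Big\|
\]
with uniform signs independent of $V$.

The four \emph{flattenings} of $(T_{cc'})$ are the row of all the $T_{cc'}$, the column of all the $T_{cc'}$, and the two block matrices that have $T_{cc'}$ in position $(c,c')$ and in position $(c',c)$. Decoupling and the iterated noncommutative Khintchine inequality (\cite{HP}, \cite[Section 9.8]{Pisier}; see \cite{BLNvH}) give the following for $2\le r<\infty$: the expected Schatten $r$-norm of the random sum is at most $C_r$ times the largest Schatten $r$-norm of a flattening.

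For good $V$, each flattening has squared Hilbert--Schmidt norm at most
\[
2\sum_{a,b}\E_{\omega,\omega'}(\sigma_{ab}^2+\ell_{ab}^2)=O(1).
\]
Let $\Theta$ be the largest operator norm of a flattening. Taking $r=200$ and interpolating, we get
\begin{equation}\label{eq:nck}
\E_\varepsilon\Big\|\sum_{c\ne c'}\varepsilon_c\varepsilon_{c'}T_{cc'}\Big\|\le C\,\Theta^{0.99}.
\end{equation}

Let $\Omega_c$ be the set of images that meet cell $c$. It has probability $n/N$, and $\sum_c\one_{\Omega_c}=n$. The kernel of $T_{cc'}$ is supported on $\Omega_c\times\Omega_{c'}$. So (\ref{eq:un}) and (\ref{eq:ellz}) give
\[
\beta:=\max_{c\ne c'}\|T_{cc'}\|=\tO(n^{-25/8}+n^{-3}q).
\]
Since $\sum T_{cc'}T_{cc'}^*\preccurlyeq\beta^2N\sum_c\one_{\Omega_c}$, the row has norm at most $\beta\sqrt{Nn}$. The same holds for the column. For the flattening with positions $(c',c)$,
\[
\sum_{c,c'}\langle f_{c'},T_{cc'}f'_c\rangle\le\beta\sum_{c,c'}\|\one_{\Omega_c}f_{c'}\|\,\|\one_{\Omega_{c'}}f'_c\|\le\beta n\,\|f\|\,\|f'\| .
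\]
For the flattening with positions $(c,c')$, put $\tilde f_a(\omega)=e_a\cdot f_{c_a}(\omega)$. The cells of an image are distinct, so $\sum_a\|\tilde f_a\|^2\le\sum_c\|f_c\|^2=\|f\|^2$. Thus
\[
\sum_{c,c'}\langle f_c,T_{cc'}f'_{c'}\rangle=\sum_{a,b}\langle\tilde f_a,W_{ab}\tilde f'_b\rangle\le\Big(\sum_{a,b}\|W_{ab}\|_{\op}^2\Big)^{1/2}\|f\|\,\|f'\| .
\]
With Lemma \ref{lem:entry}, these four bounds give $\Theta=\tO_P(n^{-13/8}+q/n)$. Since $0.99\cdot13/8>3/2$ and $q\ge n^{-2}/12$, inequality (\ref{eq:nck}) yields $\|s_2\|_{\op}=o_P(p_*+q)$. This completes the proof of Proposition \ref{prop:op}.

\section{The spectrum of the common-line matrix}
\label{sec:hard}

Stack the matrices $Z_i=Z(\omega_i)$ into a $2K\times n_r$ matrix $Z$.

\begin{proposition}\label{prop:matrix}
We have
\begin{equation}\label{eq:structure}
\frac SK=\frac p2Q+pB+\frac{p_*}2Q_Z+E,\qquad\|E\|=o_P(p+p_*)+O_P\Big(\sqrt{\frac{\log K}K}\Big),
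\end{equation}
where $Q_Z$ is a projection with $(Q+B)Q_Z=0$. If $K<n^2$, then $Q_Z=0$. If $K\ge n^2$, then $\|Z^TZ-KnI\|=o_P(Kn)$, and $Q_Z$ is within $o_P(1)$ of the projection onto the range of $Z$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:sample}(b) to $h=s-pH_L-\ell$, with $\beta_0=2$, $r=60$ and $Y=2\lambda d^{-1/2}\|Z(\omega)\|_F\|Z(\omega')\|_F$. Then $\beta_1=\tO(n^{-1/2})$. If $K\le n^6$ we have $K^{3/r}\beta_1\le1$. If $K>n^6$ the whole sampling term is $o(p_*)$. By Proposition \ref{prop:op} and (\ref{eq:clean}), it remains to describe $[\ell]/K$. This matrix equals $2\lambda d^{-1/2}ZZ^T/K$ up to its diagonal blocks, whose norms are uniformly $o_P(K^{-1/2})$.

Given the rotations, the columns of $Z$ are independent centered Gaussian vectors with covariance
\[
\Sigma=(1-\rho)\tfrac n2I+\rho\,(H(R_i,R_j))_{i,j},\qquad\tr\Sigma=Kn .
\]
By the Cauchy--Schwarz inequality, the norm of $(H(R_i,R_j))_{i,j}$ is at most $n/2$ times the largest number of images that meet one cell. That number has expectation $O(K/n+\log n)$. Hence $\E\|\Sigma\|=O(n+\rho K)$. Bernstein's inequality and a net on the unit sphere of $\R^{n_r}$ give
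\begin{equation}\label{eq:ZZ}
\E\big[\|Z^TZ-KnI\|\,\big|\,R_1,\dots,R_K\big]\le C\sqrt{d\|\Sigma\|Kn}+Cd\|\Sigma\| .
\end{equation}
Also $2\lambda n/\sqrt d=(1+o(1))\,p_*/2$ by Lemma \ref{lem:max}(d).

If $K<n^2$, it follows that $\|[\ell]\|/K=O_P(p_*(1+n/K))+o_P(K^{-1/2})=o_P(K^{-1/2})$.

If $K\ge n^2$, then $d\|\Sigma\|/(Kn)=\tO_P(n^{-1/2})$. So $ZZ^T/(Kn)$ is within $o_P(1)$ of the projection onto the range of $Z$. A unit vector $v$ determined by the rotations has $\E|Z^Tv|^2\le d\,\E\|\Sigma\|$. The range of $Z$ is therefore asymptotically orthogonal to the range of $Q+B$. Project the latter out of the columns of $Z$, and let $Q_Z$ be the projection onto the span of what remains.
\end{proof}

\begin{proof}[of Theorem \ref{thm:hard}]
The formula for $p$ follows from Proposition \ref{prop:op} and Lemma \ref{lem:max}(b). Part (a) follows from (\ref{eq:structure}) and Lemma \ref{lem:gap}, with $B'=2B+(p_*/p)Q_Z$.

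(b) Here $K\ge n^2$ and $\|E\|=o_P(p_*)$. The top eigenspace of $S/K-E$ is the range of $Q_Z$, which has dimension $n_r\ge3$. It is separated from the rest of the spectrum by a gap of order $p_*$. So $\|Q\hat Q\|=o_P(1)$.

For the SDP, note that $Z_i$ has independent $\mathcal N(0,n/2)$ entries. Let $W$ be the stack of the polar factors of the $Z_i$. Then $\|W-2Z/\sqrt{nd}\|_F^2=o_P(K)$, and so $\|W\|^2=o_P(K)$. Thus $WW^T$ is feasible with probability tending to one, and $\langle Q_Z,WW^T\rangle=2K-o_P(K)$. Comparing objective values as in Lemma \ref{lem:gap} gives $\langle I-Q_Z,\hat G\rangle=o_P(K)$. Hence $\langle G^*,\hat G\rangle\le\|G^*\|\langle Q,\hat G\rangle=o_P(K^2)$.

(c) Jensen's inequality and (\ref{eq:ZZ}), applied with $n^2$ images, give $\E\|\E[Z_1^TZ_1\mid V]\|=O(n)$. So $\|\ell\|_{\op}=O_P(p_*)$. By Proposition \ref{prop:op}, $t:=\|s\|_{\op}=o_P(K^{-1/2})$. Let $u$ be the first column of $U$. Expanding the sums and using $\|s(\omega,\omega')\|_F=1$, we obtain at fixed $V$
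\[
\E|Su|^2\le K^3t^2+K^2,\quad\E(u^TSu)^2\le C(K^4t^2+K^2),\quad\E\tr S^4\le K^4t^2+CK^3 .
\]
For $v=u/|u|$ this gives $|Sv|=O_P(\sqrt K)$ and $v^TSv=o_P(\sqrt K)$.

The eigenvalues of $S/\sqrt K$ have mean $0$, second moment tending to $1/2$, and fourth moment $O_P(1)$. By H\"older's inequality, the mean of their positive parts is bounded below in probability. Hence a fraction bounded below of them exceed a level bounded below. In particular, the third largest eigenvalue $\lambda_3$ of $S$ is positive with probability tending to one, and $\sqrt K/\lambda_3=O_P(1)$. Finally,
\[
\lambda_3|\hat Qv|^2\le(\hat Qv)^TSv\le v^TSv+|v-\hat Qv|\,|Sv| .
\]
So $|v-\hat Qv|$ does not tend to zero in probability, and the method does not succeed.
\end{proof}

The matrix $WW^T$ in part (b) has spectral norm $o_P(K)$. This is why the spectral norm constraint, which is aimed at clustered solutions, has no effect on the floor $p_*$.

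\section{Orientation determination without detection}
\label{sec:soft}

\subsection{Proof of Theorem \ref{thm:soft}}

Let $\phi(x)$ be the vector of the monomials $x^A=\prod_{j\in A}x(j)$, where $|A|=k$ and $A$ contains an odd number of imaginary coordinates. Since $k$ is odd, there are exactly $D$ such sets. The other monomials cancel between opposite rays in (\ref{eq:soft}). Therefore $S^{(k)}=[s_k]$, where
\[
s_k(\omega,\omega')=\sum_{a,b}\phi(x_a)\cdot\phi(y_b)\,e_ae_b'^T .
\]
Put $\theta=\rho^kD\,n^2/N$. By (\ref{eq:clean}) and Lemma \ref{lem:gap}, it suffices to show that $\|[s_k-\theta H_L]\|/K=o_P(\theta)$.

The operator of $s_k$ is $\Phi\Phi^*$, where $\Phi:\R^D\to L^2(\Omega;\R^2)$ maps $f$ to $\sum_a(f\cdot\phi(x_a))e_a$. Define $\bar\Phi$ by replacing $\phi(x_a)$ with its mean over the noise, which is $\rho^{k/2}\phi(V_{c_a})$.

\emph{Step 1: the mean.} The kernel of $\rho^{-k}\bar\Phi\bar\Phi^*$ is $\sum_{a,b}\phi(V_{c_a})\cdot\phi(V_{c'_b})\,e_ae_b'^T$. A shared entry has coefficient $|\phi(V_c)|^2$, with mean $D$ and variance
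\[
\sum_{A,A'}(3^{|A\cap A'|}-1)\le4D^2\big((1+2k/d)^k-1\big)=\tO(D^2/n).
\]
An unshared entry has second moment $D$. Since $\phi(Jx)=-\phi(x)$, unshared entries with different unordered pairs of cells are uncorrelated. Each such pair occurs at most twice. With (\ref{eq:m}) and $D\gg n^2$, we obtain
\begin{equation}\label{eq:mean}
\|\bar\Phi\bar\Phi^*-\rho^kDH\|_{\HS}=\rho^k\,\tO_P(Dn^{-1/2})+\rho^k\,O_P(n\sqrt D)=o_P(\theta).
\end{equation}

\emph{Step 2: the noise.} Let $Y_c=\E[\phi(x)\phi(x)^T\mid V_c]$ for a ray $x$ in cell $c$. The $Y_c$ are independent and have mean $I_D$. The rays of an image have independent noises, so
\[
\|\Phi-\bar\Phi\|^2\le\frac nN\Big\|\sum_cY_c\Big\| .
\]
Put $v=\sqrt\rho\,V_c$. Expanding in monomials of the noise and using Cauchy--Schwarz,
\[
f^TY_cf\le\sum_{|A'|\le k}\Big(\sum_{A\supset A'}f_A\,v^{A\setminus A'}\Big)^2\le|f|^2\sum_{j=0}^k\binom kj\frac{|v|^{2j}}{j!}.
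\]
For large $n$ we have $(\rho d)^k/k!\ge\rho^kD\ge n\ge e^k$. This implies $\rho d\ge k$, so $(\rho d)^j/j!$ is largest at $j=k$. Also $d^k/k!=(2+o(1))D$. Hence $\|Y_c\|\le C2^k\rho^kD$ whenever $|V_c|^2\le d+\sqrt d\log n$. Truncate to this event, which fails with negligible probability, and apply (\ref{eq:chernoff}). Since $2^k\le n^{0.7}$ and $\log(ND)=O(\log^2n)$,
\[
\|\Phi-\bar\Phi\|^2=O_P\Big(n+\frac{2^k\log^2n}n\,\rho^kD\Big)=o_P(\theta).
\]
With (\ref{eq:mean}) and (\ref{eq:clean}), this gives $\|s_k-\theta H_L\|_{\op}=o_P(\theta)$.

\emph{Step 3: sampling.} Fix $R,R'$, and average over $V$ and the noise. As in Step 1, the sum over unshared entries of $s_k$ has second moment at most $2n^2D$. A shared entry has second moment
\[
\sum_{A,A'}(1+2\rho^2)^{|A\cap A'|}\rho^{|A\triangle A'|}\le D\sum_{j=0}^k\binom kj3^{k-j}(d\rho^2)^j\le4^kD .
\]
There are at most $n$ shared entries, so $s_k$ has $L^2$ norm at most $C2^kn\sqrt D$. It is a polynomial of degree $2k$ in Gaussian variables. By hypercontractivity, its $L^r$ norm is at most $C(2r)^kn\sqrt D$. Apply Lemma \ref{lem:sample}(b) with
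\[
r=4/\delta,\qquad\beta_0=\theta\sup\|H_L\|_F,\qquad\beta_1=C(8/\delta)^kn\sqrt D .
\]
The hypothesis on $K$ makes the sampling term $o(\theta)$. This proves the main assertion.

Case (a) follows from $D\asymp n^k$, with $\delta$ small. In case (b), $\rho d\ge(1+\delta')k$ for a fixed $\delta'>0$. By Stirling's formula, $\rho^kD$ is at least of order $(e(1+\delta'))^k/\sqrt k\gg n$. Moreover $n/(\rho^k\sqrt D)\le\sqrt D\le d^{k/2}$, so $K\ge\exp(C\log^2n)$ is enough. \endproof

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $\delta>0$ with $\rho d\le(1-\delta)\log n$. Only the part of $\zeta$ that is odd under $J$ contributes to $f_\zeta$. So we may assume that $\zeta$ is odd and study $f=\sum_a\zeta(x_a)e_a$.

Let $c$ now range over the $2N$ cells and antipodal cells, with $V_{-c}=JV_c$. Let $\gamma_d$ be the standard Gaussian measure. Let $\Lambda_c$ be the density of $\mathcal N(\sqrt\rho\,V_c,(1-\rho)I)$ with respect to $\gamma_d$, and put $\Lambda=\avg_c\Lambda_c$. Normalize $\int\zeta^2\Lambda\,d\gamma_d=1$. Put $\zeta_c=\int\zeta\Lambda_c\,d\gamma_d$, and let $u_c\in\R^3$ be the centroid of cell $c$. Both are odd in $c$. Conditioning on $R$ gives
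\begin{equation}\label{eq:f}
\|f\|^2\ge n\big(1-\avg_c\zeta_c^2\big),\qquad\langle f,U(R)w\rangle=n\avg_c\zeta_c\,(w\cdot u_c).
\end{equation}

For any odd sequence $\varphi_c$, two uses of Cauchy--Schwarz give
\begin{equation}\label{eq:cs}
\begin{split}
\big(\avg_c\varphi_c\zeta_c\big)^2&\le\int\frac{(\avg_c\varphi_c\Lambda_c)^2}{\Lambda}\,d\gamma_d\\
&\le2\big\|\avg_c\varphi_c(\Lambda_c-1)\big\|^2+\int_{\Lambda<1/2}\avg_c\varphi_c^2\Lambda_c\,d\gamma_d .
\end{split}
\end{equation}
Here and below, norms of densities are in $L^2(\gamma_d)$. We have $\E_V\Lambda_c=1$. Mehler's formula gives $\E_V\|\Lambda_c\|^2=(1-\rho)^{-d}$, and, for $c'\ne\pm c$,
\[
\|\Lambda_c\|^2=\frac{e^{\rho|V_c|^2/(1+\rho)}}{(1-\rho^2)^{d/2}},\qquad\E_V\langle\Lambda_c-1,\Lambda_{c'}-1\rangle^2=(1-\rho^2)^{-d}-1\to0 .
\]
Thus $\E_V\|\Lambda_c\|^2=O(n^{1-\delta})$ and $\max_c\|\Lambda_c\|^2=O_P(n^{1-\delta})$.

The pairs $(\Lambda_c,\Lambda_{-c})$ are independent. Hence $\|\avg_c\varphi_c(\Lambda_c-1)\|^2=O_P(n^{-1-\delta})$ for every bounded deterministic sequence $\varphi$. Taking $\varphi=1$ shows that $\gamma_d(\Lambda<1/2)=O_P(n^{-1-\delta})$. Now use $\varphi_c=w\cdot u_c$ in (\ref{eq:cs}), with $w$ in a basis of $\R^3$. By (\ref{eq:f}),
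\[
\langle f,U(R)w\rangle^2=O_P(n^{1-\delta})
\]
uniformly in $\zeta$ and in unit vectors $w$.

It remains to bound $\|f\|$ from below. For every $\varphi$ with $\avg_c\varphi_c^2\le1$, the right side of (\ref{eq:cs}) is at most
\[
2\Big(\avg_{c,c'}\langle\Lambda_c-1,\Lambda_{c'}-1\rangle^2\Big)^{1/2}+\max_c\|\Lambda_c\|\;\gamma_d(\Lambda<1/2)^{1/2}.
\]
The terms with $c'=\pm c$ contribute $O_P(n^{2-2\delta}/N)$ to the average, so this expression is $o_P(1)$. Taking $\varphi_c$ proportional to $\zeta_c$ gives $\avg_c\zeta_c^2=o_P(1)$ uniformly in $\zeta$. By (\ref{eq:f}), $\|f\|^2\ge n/2$ for all $\zeta$ with probability tending to one, and the theorem follows. \endproof

\section{Discussion}
\label{sec:disc}

Equation (\ref{eq:structure}) describes what the dependence between detection errors does to the common-line matrix. The random fluctuations have the size $K^{-1/2}$ of the independent model, up to a logarithm. The only new leading term is the Gram matrix of the first angular harmonics of the images. This term does not average out, and it fixes the floor $p_*$. The score $\psi_k$ has no components of degree below $k$ in either ray, which allows the same two estimators to work at a much lower SNR.

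The results have a definite scope. The volume is Gaussian with independent cells, the noise is white on the polar grid, and the orientations are uniform. Shifts and the contrast transfer function are absent. The statements are asymptotic, and we report no numerical experiments. For the grid $n_\theta=360$, $n_r=100$ of \cite{WSW}, the formula gives $p_*\approx0.4\%$. This is far below the detection rates in those experiments, so the floor is not an explanation of the failures seen there.

Our guarantees concern the eigenvector method and the least squares program with or without the spectral norm constraint. That program is also the first iteration of the reweighting procedure of \cite{WSW}. We prove nothing about the later iterations or about the LUD program. Other open questions are to extend the analysis to volumes with decaying power spectra, and to decide whether the number of images in Theorem \ref{thm:soft} is optimal.

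\end{document}
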